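\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Maximal power of force-limited thermodynamic cycles\\ with many hot and cold degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overdamped system whose degrees of freedom are kept at two temperatures $T_h>T_c$ can deliver work when its potential is varied periodically. We study the power of such an engine in any dimension, over all potentials whose total force is bounded pointwise by $F$, with the period and the cycle of states left free. For friction coefficient $\gamma$, the second law limits the power to $F^2(\sqrt{T_h}-\sqrt{T_c})^2/(4\gamma\sqrt{T_hT_c})$, and non-conservative forces approach this value already in the plane. We prove that potentials stay a positive distance below it in every dimension, and yet approach it as both groups of degrees of freedom grow. If the smaller group has $m\ge2$ members, the optimal relative shortfall lies between $c/m$ and $C(\log m/m)^{2/5}$, with constants that depend only on $T_h/T_c$. The nearly optimal cycles use randomly placed traps, and their thermal efficiency tends to the Curzon--Ahlborn value.
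\end{abstract}

\section{Introduction}

Carnot's limit on efficiency does not say how fast an engine can deliver work. Curzon and Ahlborn \cite{CA} took up this question for engines limited by heat conduction. For the Langevin systems of Stochastic Thermodynamics \cite{Sekimoto} it becomes a control problem, whose value is finite only if the actuation is limited \cite{Fu}.

A distinctive class of such engines, with the Brownian gyrator \cite{FR} as its simplest member, keeps different degrees of freedom in permanent contact with different baths. Movilla Miangolarra, Taghvaei, Chen and Georgiou \cite{source} described their cycles, in $n$ dimensions, as closed paths in Wasserstein space. They posed the problem of maximizing work over all such paths, and reduced it to an isoperimetric problem on two-parameter families of states. Planar harmonic traps are treated in \cite{harvest,refined}. Recently, Zhao and Xu \cite{ZX} proved the sharp isoperimetric inequality conjectured in \cite{harvest}. They also showed that anharmonic traps produce work at arbitrarily short periods, and obtained short-period power laws under bounded forces. These results too concern the plane.

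Here we return to the $n$-dimensional problem of \cite{source}, under the constraint $|\nabla U|\le F$ on the potential and with the period left free. Let $P^*$ be the supremum of the power with $n_h$ degrees of freedom at temperature $T_h$ and $n_c$ at temperature $T_c$, and let $m=\min\{n_h,n_c\}$. We prove that
\begin{equation}\label{main}
\frac{(T_c/T_h)^3}{2^{15}\,m}\ \le\ 1-\frac{P^*}{P_\infty}\ \le\ C\Big(\frac{\log m}{m}\Big)^{2/5},
\qquad
P_\infty:=\frac{F^2}{4\gamma}\,\frac{(\sqrt{T_h}-\sqrt{T_c})^2}{\sqrt{T_hT_c}}.
\end{equation}
The left inequality holds for $m\ge1$ and the right one for $m\ge2$, with $C$ depending only on $T_h/T_c$. The value $P_\infty$ is also the optimum for non-conservative forces, in every dimension. Thus \eqref{main} measures the price of driving with a gradient: it is always positive, and it vanishes at a polynomial rate when both groups grow. The two exponents do not match, and we leave the exact rate open.

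The inequality $P^*\le P_\infty$ is an elementary entropic bound of the kind developed in \cite{SST,DS}. Our contribution is the two-sided estimate \eqref{main}, of which, to our knowledge, neither side was known. Non-conservative loads are studied in \cite{matching} and in \cite{PCN}, where a linear model is shown to have the Curzon--Ahlborn efficiency at maximal power. Conservative and non-conservative driving are compared, for dissipation in discrete systems, in \cite{vdMD}, and many-body reductions of dissipation are found in \cite{RAP}.

The proofs borrow from information theory. The left inequality builds on the computation behind the concavity of entropy power \cite{Villani}. The right one uses Shannon's random coding \cite{Shannon}, with codewords spread over all of space as in \cite{Poltyrev}. Its principle, expanding along hot directions, compressing along cold ones and then repartitioning space, appears in quasi-static form in \cite{LES}.

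\section{Preliminaries on Gaussian smoothing}\label{sec:prelim}

We collect three identities for later use. Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

Let $X$ have density $p$ on $\mR^n$, let $G$ be an independent standard Gaussian vector, and let $p^\sigma$ be the density of $Y=X+\sqrt{2\sigma}\,G$. For a vector field $g$ put
\[
g^\sigma(y):=\E[g(X)\mid Y=y].
\]
Both $p^\sigma$ and $p^\sigma g^\sigma$ solve the heat equation $\partial_\sigma=\Delta$. Inside expectations, smoothed fields are evaluated at $Y$ and the others at $X$. The score is $s:=-\nabla\log p$. If the Fisher information $\E|s|^2$ is finite, then $s^\sigma=-\nabla\log p^\sigma$; otherwise we take this formula as the definition of $s^\sigma$. The matrix $H:=\nabla s^\sigma$ is symmetric.

We only smooth fields $g$ that are a constant matrix times $s$ plus a bounded field. For $\sigma>0$, $g^\sigma$ and its derivatives are then polynomials in conditional expectations of bounded multiples of polynomials in $G$. They have moments of all orders, bounded independently of $p$, which justifies the integrations by parts below.

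Suppose $\E|s|^2<\infty$. The heat equation gives $\frac{d}{d\sigma}\E|g^\sigma|^2=-2\E|\nabla g^\sigma|^2$. Also $g^\sigma(Y)\to g(X)$ in mean square as $\sigma\to0$, as one sees by approximating $g$ with bounded Lipschitz fields. Hence
\begin{equation}\label{energy}
\E|g-g^\sigma|^2=\E|g|^2-\E|g^\sigma|^2=2\int_0^\sigma\E|\nabla g^{\sigma'}|^2\,d\sigma'.
\end{equation}
One integration by parts gives
\begin{equation}\label{trace}
\E (s_i^\sigma)^2=\E H_{ii}.
\end{equation}
Finally, let $f=\nabla U$ with $U$ Lipschitz. Then $\partial_i(pf_j)-\partial_j(pf_i)=p(s_jf_i-s_if_j)$ as distributions, by mollification of $U$. Convolving with the Gaussian and expanding the left side yields
\begin{equation}\label{curl}
\partial_if_j^\sigma-\partial_jf_i^\sigma=\Cov(s_j,f_i\mid Y)-\Cov(s_i,f_j\mid Y).
\end{equation}
So a smoothed gradient need not be a gradient, but its curl is a conditional covariance.

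\section{Stochastic thermodynamic model}\label{sec:model}

As in \cite{source}, the engine obeys
\begin{equation}\label{langevin}
\gamma\,dX_t=-\nabla U(t,X_t)\,dt+\sqrt{2\gamma k_BT}\,dB_t,
\end{equation}
where $\gamma>0$ is a scalar and $B$ is a standard Brownian motion in $\mR^n$. We take $T=\diag(T_hI_{n_h},T_cI_{n_c})$ with $T_h>T_c>0$ and $n_h,n_c\ge1$. Subscripts $h$ and $c$ denote the hot and cold blocks of a vector or matrix.

A \emph{cycle} of period $t_f$ consists of a $t_f$-periodic potential $U$ and a $t_f$-periodic law $p(t,\cdot)$ of \eqref{langevin} in $P_2(\mR^n)$, the space of laws with finite second moments. A period is made up of finitely many intervals, on each of which $U$ is Lipschitz in $(t,x)$. The cycle is \emph{admissible} if $|\nabla U|\le F$ almost everywhere. Its work output and power are
\[
W_{\rm out}=-\E\int_0^{t_f}\partial_tU(t,X_t)\,dt-\sum_{\text{jumps}}\E\big[U(t^+,X_t)-U(t^-,X_t)\big],\qquad P=\frac{W_{\rm out}}{t_f}.
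\]
We write $\av{\cdot}$ for the expectation averaged over one period. We choose units in which $\gamma=k_B=F=\sqrt{T_hT_c}=1$. Then
\[
T_h=\rho,\qquad T_c=\rho^{-1},\qquad P_\infty=\frac{(\rho-1)^2}{4\rho},\qquad\text{where }\rho:=\sqrt{T_h/T_c}.
\]

With $f=\nabla U$, the Fokker--Planck equation reads
\[
\partial_tp+\nabla\cdot(pu)=0,\qquad u:=Ts-f.
\]
We need two balance laws, which use only that $f$ is bounded. By convolution, $p^\sigma$ obeys the same continuity equation with velocity $u^\sigma=Ts^\sigma-f^\sigma$. Its entropy is periodic and has time derivative $\E[s^\sigma\cdot u^\sigma]$. Thus $\av{s^\sigma\cdot Ts^\sigma}=\av{s^\sigma\cdot f^\sigma}$, and so $\av{|s^\sigma|^2}\le\rho^2$. By lower semicontinuity of the Fisher information, $\av{|s|^2}<\infty$. Letting $\sigma\to0$ gives the entropy balance
\begin{equation}\label{entropy}
\av{s\cdot u}=0.
\end{equation}
Next, differentiating $\partial_t\log p^\sigma=s^\sigma\cdot u^\sigma-\nabla\cdot u^\sigma$ in $x_i$ gives
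\[
p^\sigma(\partial_t+u^\sigma\cdot\nabla)s_i^\sigma=\nabla\cdot(p^\sigma\partial_iu^\sigma).
\]
Therefore $\frac{d}{dt}\E(s_i^\sigma)^2=-2\,\E\sum_jH_{ij}\partial_iu_j^\sigma$, and periodicity yields the Fisher information balance
\begin{equation}\label{fisher}
\Big\langle\sum_jH_{ij}\,\partial_iu_j^\sigma\Big\rangle=0\qquad\text{for all $i$ and all $\sigma>0$}.
\end{equation}

Testing the Fokker--Planck equation against a mollification of $U$ gives the first law,
\begin{equation}\label{firstlaw}
P=\av{f\cdot u}=q_h+q_c,\qquad q_h:=\av{f_h\cdot u_h},\quad q_c:=\av{f_c\cdot u_c},
\end{equation}
where $q_h$ and $q_c$ are the mean heat currents drawn from the two baths.

\begin{remark}
Let $\nabla\phi$ be the projection of $u$ onto gradients in $L^2(p)$, that is, the Wasserstein velocity of the path. Since $f$ is a gradient, $P=\av{f\cdot\nabla\phi}=\av{Ts\cdot\nabla\phi}-\av{|\nabla\phi|^2}$. This is the decomposition $W_{\rm out}=Q_{\rm qs}-Q_{\rm diss}$ into quasi-static heat and dissipation used in \cite{source}, where efficiency is defined as $\eta=W_{\rm out}/Q_{\rm qs}$.
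\end{remark}

\section{Power of cyclic processes}\label{sec:bound}

Shrinking all states by a factor $\epsilon$ leaves $Q_{\rm qs}$ unchanged and multiplies $Q_{\rm diss}$ by $\epsilon^2$. Without a constraint the power is therefore unbounded, and we consider the following version of the problem in \cite{source}.

\begin{problem}\label{problem}
Determine the supremum $P^*$ of $P$ over all admissible cycles of all periods.
\end{problem}

Put $k=(\rho-1)/(\rho+1)$ and $J=\diag(I_{n_h},-I_{n_c})$, so that $I+kJ=2T(T+I)^{-1}$. For any vectors $s$ and $f$, define the \emph{defect} $e$ by the first of the relations
\begin{equation}\label{defect}
f=s+k(Js-e),\qquad u=Ts-f=k(JTs+e).
\end{equation}
The second follows from the first. Both temperatures satisfy $(T_i+1)^2/(4T_i)=1+P_\infty=P_\infty/k^2$. Expanding coordinate by coordinate, we obtain
\begin{equation}\label{square}
(f-s)\cdot u=P_\infty\big(|f|^2-|e|^2\big).
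\end{equation}
Averaging, and using \eqref{entropy} and \eqref{firstlaw}, gives
\begin{equation}\label{shortfall}
1-\frac{P}{P_\infty}=\big(1-\av{|f|^2}\big)+\varepsilon^2,\qquad\varepsilon^2:=\av{|e|^2}.
\end{equation}

In a plane spanned by one hot and one cold direction, write $(x_1,x_2)^\perp=(x_2,-x_1)$. The vectors
\begin{equation}\label{star}
s_*=\frac{\rho+1}{2\sqrt2}\,(\rho^{-1},1),\qquad f_*=\frac{1}{\sqrt2}\,(1,1),\qquad u_*=Ts_*-f_*=k\,s_*^\perp
\end{equation}
have zero defect and satisfy $f_*\cdot u_*=P_\infty$. They are easily realized if the force $-f$ need not be conservative, with the power still given by $\av{f\cdot u}$. Take $p\propto\exp(-|s_*\cdot x|-\epsilon|x|)$ and $u=ks^\perp$, with zero components outside the plane. Then $pu$ is divergence-free, so $p$ is stationary for $f=Ts-u$. Moreover $(f,u)=\pm(f_*,u_*)+O(\epsilon)$ almost everywhere, and a dilation by $1+O(\epsilon)$ enforces $|f|\le1$. We have shown the following.

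\begin{proposition}\label{prop:universal}
Every admissible cycle has $P\le P_\infty$. If non-conservative forces bounded by $F$ are allowed, the supremum of the power equals $P_\infty$ for all $n_h,n_c\ge1$.
\end{proposition}

We now show that the defect of a gradient force cannot be arbitrarily small. With zero defect, \eqref{defect} makes the state follow a forward heat flow in the hot directions and a backward one in the cold directions. Such a flow can be periodic only if the mixed block $H_{hc}$ is substantial, whereas a gradient force with zero defect keeps that block small.

To quantify this, set $\sigma_0=1/(8\rho^2)$ and, for a $\sigma$-dependent matrix field $M$, define
\[
\|M\|^2:=\int_0^{\sigma_0}\av{|M|^2}\,d\sigma.
\]
By \eqref{energy}, $\|H\|$ is finite and
\begin{equation}\label{basic}
2\|\nabla e^\sigma\|^2\le\varepsilon^2,\qquad \av{|s-s^\sigma|^2}\le2\|H\|^2\quad(\sigma\le\sigma_0).
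\end{equation}

\emph{Periodicity.} Insert $u^\sigma=k(JTs^\sigma+e^\sigma)$ in \eqref{fisher}, multiply by $J_{ii}$, sum over $i$ and integrate over $\sigma$. The Cauchy--Schwarz inequality gives
\[
\rho\|H_{hh}\|^2+\rho^{-1}\|H_{cc}\|^2-(\rho+\rho^{-1})\|H_{hc}\|^2\le\varepsilon\|H\|.
\]
Since $\|H\|^2=\|H_{hh}\|^2+\|H_{cc}\|^2+2\|H_{hc}\|^2$ and $\rho^2+3\le4\rho^2$, it follows that
\begin{equation}\label{period}
\|H\|^2\le4\rho^2\|H_{hc}\|^2+\rho\varepsilon\|H\|.
\end{equation}

\emph{The gradient constraint.} Let $g=Js-e$. Substitute $f=s+kg$ on the left of \eqref{curl} and $s=f-kg$ on the right. For $i$ hot and $j$ cold, the result is
\[
2H_{ij}=\big(\partial_je_i^\sigma-\partial_ie_j^\sigma\big)+\E\big[(g_j-g_j^\sigma)f_i-(g_i-g_i^\sigma)f_j\mid Y\big].
\]
Regard each term as an $n_h\times n_c$ matrix. The first term on the right has norm at most $\sqrt2|\nabla e^\sigma|$. The matrix inside the conditional expectation has norm at most
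\[
|g_c-g_c^\sigma||f_h|+|g_h-g_h^\sigma||f_c|\le|g-g^\sigma|,
\]
where we use the pointwise bound $|f|\le1$. By \eqref{energy} and \eqref{basic}, $\av{|g-g^\sigma|^2}^{1/2}\le\sqrt2\|H\|+\varepsilon$. Hence $2\|H_{hc}\|\le\varepsilon+\sqrt{\sigma_0}(\sqrt2\|H\|+\varepsilon)$, and so
\begin{equation}\label{mixed}
2\rho\|H_{hc}\|\le\tfrac12\|H\|+\tfrac75\rho\varepsilon.
\end{equation}
Together, \eqref{period} and \eqref{mixed} give $\frac34\|H\|^2\le\frac{12}5\rho\varepsilon\|H\|+\frac{49}{25}\rho^2\varepsilon^2$, which implies
\begin{equation}\label{Hupper}
\|H\|\le4\rho\varepsilon.
\end{equation}

\emph{The dimension.} We may assume $P\ge P_\infty/2$, since otherwise the bound we seek is immediate. By \eqref{firstlaw} and \eqref{entropy},
\[
P=\av{Ts\cdot u}-\av{|u|^2}=(\rho-\rho^{-1})\av{s_h\cdot u_h}-\av{|u|^2}\le\tfrac14(\rho-\rho^{-1})^2\av{|s_h|^2}.
\]
Thus $\av{|s_h|^2}\ge\rho/(2(\rho+1)^2)\ge1/(8\rho)$. If $\|H\|^2\le1/(32\rho)$, then \eqref{trace}, \eqref{energy} and \eqref{basic} give, for all $\sigma\le\sigma_0$,
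\[
\av{\Tr H_{hh}}=\av{|s_h^\sigma|^2}\ge\av{|s_h|^2}-2\|H\|^2\ge\frac1{16\rho}.
\]
As $|H_{hh}|^2\ge(\Tr H_{hh})^2/n_h$, we get $\|H\|^2\ge2^{-11}\rho^{-4}/n_h$. This also holds trivially if $\|H\|^2>1/(32\rho)$. The same argument applies to the cold block, because $\av{s_c\cdot u_c}=-\av{s_h\cdot u_h}$. Combining with \eqref{Hupper} and \eqref{shortfall}, we arrive at our first main result.

\begin{proposition}\label{prop:gap}
For all $n_h,n_c\ge1$, every admissible cycle satisfies
\[
P\le P_\infty\Big(1-\frac{(T_c/T_h)^3}{2^{15}\min\{n_h,n_c\}}\Big).
\]
\end{proposition}

\begin{remark}
The numerical constant has not been optimized. The bound depends only on the smaller group, so no number of cold degrees of freedom lets a single hot one approach $P_\infty$.
\end{remark}

Identity \eqref{shortfall} also determines the efficiency of any nearly optimal cycle. If $P=(1-\theta)P_\infty$, then $\varepsilon^2\le\theta$ and $\av{|f|^2}\ge1-\theta$. Up to errors $O(|e|)$, \eqref{defect} gives
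\[
s\simeq\tfrac12(I+T^{-1})f,\qquad u\simeq\tfrac12(T-I)f\simeq\tfrac12(\rho+\rho^{-1})f-s.
\]
Then \eqref{entropy} becomes $\av{|f_h|^2-|f_c|^2}=O(\sqrt\theta)$, so each block of $f$ has mean square $\frac12+O(\sqrt\theta)$. Consequently
\[
q_h=\tfrac14(\rho-1)+O(\sqrt\theta),\qquad \av{|u|^2}=\tfrac12(\rho+\rho^{-1})P_\infty+O(\sqrt\theta).
\]
Since $f$ and $s$ are both gradients, the last expression for $u$ shows that $\av{|\nabla\phi|^2}=\av{|u|^2}+O(\theta)$. As $\eta=P/(P+\av{|\nabla\phi|^2})$, we obtain the following.

\begin{proposition}\label{prop:eff}
For admissible cycles with $P=(1-\theta)P_\infty$, as $\theta\to0$,
\[
\frac{P}{q_h}=1-\sqrt{\frac{T_c}{T_h}}+O(\sqrt\theta),\qquad
\eta=\frac{2\sqrt{T_hT_c}}{(\sqrt{T_h}+\sqrt{T_c})^2}+O(\sqrt\theta),
\]
with constants that depend only on $T_h/T_c$.
\end{proposition}

\section{The example of randomly placed traps}\label{sec:example}

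We now construct cycles whose power approaches $P_\infty$. A trap holds the system near a product of two spheres, one in the hot and one in the cold coordinates. During a \emph{stroke}, the hot sphere grows and the cold one shrinks at constant total volume, which produces work. Reversing this motion would cost more than was gained. Instead, the trap is discarded and a new family of traps is switched on, just dense enough that one of them already lies near the system. The difficulty is that several traps then compete for it. We show that a short compression leaves a single one in control.

Let $n_h=n_c=m$ for now, with $m$ large in terms of $\rho$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\rho$. The force margin, the duration of a stroke and the width of a trap are
\[
\delta=\Big(\frac{\log m}{m}\Big)^{2/5},\qquad L=m\sqrt\delta,\qquad w=\frac{12\rho\log m}{\delta}=12\rho\,\delta L.
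\]
Note that $\log m\ll w\ll L\ll m$, that $w/m\ll\delta$, and that $\sqrt L\le w$.

For $x\in\mR^{2m}$ let $r(x)=(|x_h|,|x_c|)$. On this plane of radii, $T$ stands for $\diag(\rho,\rho^{-1})$, and we use the vectors \eqref{star}. The image of Lebesgue measure under $r$ has density proportional to $e^{S}$, where
\[
S(r)=(m-1)\log(r_hr_c),\qquad \nu(r):=\nabla S(r)=(m-1)(r_h^{-1},r_c^{-1}).
\]
Define $a_*$ by $\nu(a_*)=s_*$. Both its entries are of order $m$, and $|\nabla\nu|\le C/m$ within distance $o(m)$ of it. Since $s_*$ and $f_*$ are not parallel, $c_0:=(|s_*|-s_*\cdot f_*)/20$ is positive. We fix
\[
K_0=5|s_*|+6,\qquad K_1=10\rho(K_0+1),\qquad t_1=\frac{(K_0+1)w}{c_0},\qquad t_2=5t_1+5(K_1+6)w.
\]
Both $t_1$ and $t_2$ are $O(w)$.

\emph{The motion of a trap.} The radii of a trap follow a curve $a(t)$, $0\le t\le L$, with $a(0)=a_*$. On $[0,t_1]$ we compress, taking
\[
\dot a=Ts_*-b_0,\qquad b_0:=0.9f_*+0.1\,s_*/|s_*|.
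\]
Here $|b_0|<1$, $b_0\cdot f_*>0.97$ and $s_*\cdot\dot a=-2c_0$. On $[t_1,L]$ we follow a level curve of $S$, taking
\[
\dot a=\beta\,\nu(a)^\perp,\qquad\text{where}\quad|T\nu(a)-\beta\nu(a)^\perp|=1-\delta.
\]
At $(\nu,\delta,\beta)=(s_*,0,k)$ the last equation holds, and its left side has $\beta$-derivative $-P_\infty/k\ne0$. It therefore defines $\beta$ near $k$ as a smooth function of $(\nu,\delta)$. Throughout the stroke, $|\dot a|\le C$ and $|\nu(a)-s_*|\le CL/m=C\sqrt\delta$. After $t_1$ we also have $|\ddot a|\le C/m$.

The force needed to follow this curve is $b(t):=T\nu(a)-\dot a$. By construction,
\begin{equation}\label{curve}
|b|\le1-\delta,\qquad b\cdot f_*\ge0.95,\qquad S(a(t))\le S(a_*)-c_0\min\{t,t_1\}.
\end{equation}
For $t>t_1$, apply \eqref{square} to $(s,f,u)=(\nu(a),b,\dot a)$. This triple has $s\cdot u=0$, and its defect is $O(\sqrt\delta)$ because it lies within $O(\sqrt\delta)$ of \eqref{star}. Hence
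\begin{equation}\label{rate}
b\cdot\dot a\ge P_\infty-C\delta\qquad(t>t_1).
\end{equation}

\emph{The potential.} Let $\cZ$ be a homogeneous Poisson process of centers in $\mR^{2m}$, with intensity $\lambda$ fixed by $\lambda\Vol\{z:|r(z)-a_*|\le w\}=m$. A stroke uses the potential
\begin{equation}\label{V}
V(t,x)=\min\Big\{3w,\ \min_{z\in\cZ}|r(x-z)-a(t)|\Big\},\qquad 0\le t\le L.
\end{equation}
It satisfies $0\le V\le3w$, $|\nabla V|\le1$ and $|\partial_tV|\le C$. Let $X$ solve \eqref{langevin} with this potential and $X_0=0$; given $\cZ$, its law is determined by Girsanov's formula. Probabilities refer to both $\cZ$ and the noise, with $\cZ$ known at time $0$.

For each center put $\xi^z_t=r(X_t-z)-a(t)$. It\^o's formula gives
\begin{equation}\label{xi}
d\xi^z_t=\big(T\nu(r(X_t-z))-\dot a-f^z_t\big)\,dt+\sqrt{2T}\,dB^z_t.
\end{equation}
Here $B^z$ is a planar Brownian motion, and $f^z_t\in\mR^2$ holds the components of $\nabla V$ along the unit vectors in the directions $(X_t-z)_h$ and $(X_t-z)_c$.

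Call $z$ \emph{active} if $V(t,X_t)=|\xi^z_t|<3w$. Ties between centers, and zeros of $\xi^z$, occur on Lebesgue-null sets of $x$ and hence for a null set of times. So at almost every time at most one center is active, and $\nabla V=0$ if none is. An active center satisfies
\begin{equation}\label{active}
f^z=\frac{\xi^z}{|\xi^z|},\qquad -\partial_tV=f^z\cdot\dot a,\qquad T\nu(r(X_t-z))-\dot a=b+O(w/m).
\end{equation}
Each of the next four steps discards an event of probability $O(1/m)$.

\emph{Step 1: the system stays trapped.} Let $\alpha=\delta/(4\rho)$, so that $\alpha w=3\log m$, and let $\Psi(\xi)=\exp(\alpha\sqrt{w^2+|\xi|^2})$. By \eqref{curve} and \eqref{active}, while $z$ is active the drift of $\Psi(\xi^z)$ is at most
\[
\alpha\Psi(\xi^z)\Big(-\frac\delta2\,\frac{|\xi^z|}{\sqrt{w^2+|\xi^z|^2}}+\frac{2\rho}{w}+\frac\delta4\Big).
\]
This is negative if $|\xi^z|\ge w$, and at most $e^{\sqrt2\alpha w}$ otherwise. Until $V(t,X_t)$ first reaches $3w$, the process $\min_z\Psi(\xi^z)$ is locally a minimum of finitely many semimartingales. By Tanaka's formula, it evolves as the active one minus a nondecreasing local-time term.

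Except with probability $e^{-m}$, some center has $|\xi_0^z|\le w$. In that case the stopped minimum has expectation at most $(1+L)e^{\sqrt2\alpha w}$. On reaching $V=3w$ it equals $e^{\sqrt{10}\alpha w}$, so this happens with probability at most $(1+L)m^{-3}$. We may therefore assume
\begin{equation}\label{trapped}
V(t,X_t)<3w\qquad\text{for all }t\in[0,L].
\end{equation}

\emph{Step 2: few traps are touched, and no new one after the compression.} Divide time by a grid of step $m^{-2}$. Let $\zeta$ be the minimum of $L$ and the first time at which either $|X_t|\ge m^{0.95}$, or $X$ has moved a distance $1$ since the preceding grid time. The drift is bounded by $1$, so Gaussian tail bounds in each coordinate show that $\zeta=L$ except with probability $O(1/m)$. Let $\tau_z$ be the first time at which $|\xi_t^z|\le3w$, and call $z$ \emph{touched} if $\tau_z<\zeta$.

The Mecke formula \cite[Thm.~4.1]{LP} states that, for measurable $\Phi\ge0$,
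\[
\E\sum_{z\in\cZ}\Phi(z,\cZ)=\lambda\int\E\,\Phi(z,\cZ\cup\{z\})\,dz.
\]
A center exerts no force before $\tau_z$, so adding it does not change the law of the path stopped at $\tau_z$. Consequently
\[
\E\,\#\{z\in\cZ:t\le\tau_z<\zeta\}=\lambda\,\E\Vol\{z\in\mR^{2m}:t\le\tau_z<\zeta\}.
\]
Each point $z$ on the right has $|\xi^z_{t'}|\le4w$ at some grid time $t'\in[t-m^{-2},L]$. In the relevant region $|\nabla S|\le|s_*|+1$. Comparing a disc of radius $4w$ about $a(t')$ with the disc of radius $w$ about $a_*$, we get
\[
\lambda\Vol\{z:|\xi^z_{t'}|\le4w\}\le16m\exp\big(S(a(t'))-S(a_*)+5(|s_*|+1)w\big).
\]
There are at most $m^3$ grid times. Summing over them and using \eqref{curve},
\begin{equation}\label{count}
\E\,\#\{z\in\cZ:t\le\tau_z<\zeta\}\le\exp\big(K_0w-c_0\min\{t,t_1\}\big).
\end{equation}
At $t=t_1$ the right side is $e^{-w}$. We may therefore assume that $\zeta=L$ and that every touched center has $\tau_z<t_1$.

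\emph{Step 3: different traps pull in almost orthogonal directions.} Every touched center belongs to
\[
\cZ_0=\{z\in\cZ:|r(z)-a_*|\le2m^{0.95}\},
\]
whose size is a Poisson variable of mean $e^{o(m)}$. The directions of $z_h$ and $z_c$, for $z\in\cZ_0$, are independent and uniform. Two uniform unit vectors in $\mR^m$ have inner product exceeding $1/20$ in modulus with probability at most $2e^{-m/800}$. By a union bound, we may assume that this happens for no pair of distinct centers of $\cZ_0$, in either block.

Before $\zeta$ we have $|X_t|=o(m)$. So for $z\in\cZ_0$ the directions of $(X_t-z)_h$ and $(X_t-z)_c$ change by $o(1)$, and $\nu(r(X_t-z))=\nu(a)+o(1)$. Thus every touched $z$ satisfies
\begin{equation}\label{orth}
f_*\cdot\big(T\nu(r(X_t-z))-\dot a\big)\ge0.9,\qquad |f^z_t|\le0.1\ \text{ unless $z$ is active}.
\end{equation}

\emph{Step 4: a single trap survives.} The process $M^z=f_*\cdot\sqrt{2T}B^z$ is a Brownian motion with variance rate at most $2\rho$. By the strong Markov property, conditionally on the past at $\tau_z$, the bound
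\[
M^z_t-M^z_{\tau_z}\ge-0.1(t-\tau_z)-K_1w\qquad\text{for all }t\ge\tau_z
\]
fails with probability at most $e^{-K_1w/(10\rho)}=e^{-(K_0+1)w}$. By \eqref{count} with $t=0$, we may assume that it holds for every touched center.

Suppose that $|\xi^z_t|\le3w$ at some $t\in[t_2,L)$, and let $A_z$ be the time for which $z$ has been active during $[0,t]$. Then $z$ is touched and $\tau_z<t_1$. Project \eqref{xi} on $f_*$, integrate from $\tau_z$ to $t$, and use \eqref{orth}:
\[
6w\ge f_*\cdot(\xi^z_t-\xi^z_{\tau_z})\ge0.7(t-t_1)-A_z-K_1w.
\]
By the choice of $t_2$, this gives $A_z>t/2$. Two centers cannot both be active for more than half of the time. In view of \eqref{trapped}, the relatively open sets $\{t\in[t_2,L):|\xi_t^z|<3w\}$ are therefore disjoint and cover $[t_2,L)$. By connectedness, one center is active on the whole interval.

\emph{The work of a stroke.} Counting the switching on and off, the work delivered is
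\[
W_1=V(L,X_L)-V(0,X_0)-\int_0^L\partial_tV(t,X_t)\,dt,
\]
and $|W_1|\le CL$ always. Let $z$ minimize $|\xi^z_{t_2}|$. On the event retained above, \eqref{xi} and \eqref{active} give
\[
W_1=\int_{t_2}^Lf^z\cdot\dot a\,dt+O(w)
=\int_{t_2}^Lb\cdot\dot a\,dt-\int_{t_2}^L\dot a\cdot d\xi^z+\int_{t_2}^L\dot a\cdot\sqrt{2T}\,dB^z+O(w).
\]
The integral against $d\xi^z$ is $O(w)$, by integration by parts, since $|\xi^z|\le3w$ and $|\ddot a|\le C/m$. The last integral has mean absolute value at most $C\sqrt L$, since $z$ is determined at time $t_2$. The discarded event contributes $O(L/m)$ to the mean. With \eqref{rate} and $w=12\rho\delta L$, we conclude that
\begin{equation}\label{stroke}
\E W_1\ge(P_\infty-C\delta)L.
\end{equation}

\emph{Closing the cycle.} It remains to obtain a deterministic potential and a closed path in $P_2(\mR^n)$. If $n>2m$, let $V$ depend on only $m$ hot and $m$ cold coordinates. We now fix $n$ and let an integer $N$ tend to infinity; constants from here on may depend on $n$.

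Put $R=N^{2/3}$, and let $\bar V$ be the concatenation on $[0,NL)$ of $N$ independent copies of \eqref{V}. Define, over a period $t_f=NL+N^{5/6}$,
\[
U(t,x)=\begin{cases}\max\{\bar V(t,x),\,|x|-R\},&0\le t<NL,\\ |x|-R,&NL\le t<t_f.\end{cases}
\]
Then $|\nabla U|\le1$. The jumps of $U$ at times $0$ and $NL$ are $O(R)$ and the others are at most $3w$. Hence the work over a period is $O(N)$ along every trajectory.

Let $\Gamma(x)=\exp(\sqrt{1+|x|^2}/(2\rho))$. Since $\nabla U=x/|x|$ for $|x|>R+3w$, the generator $\mathcal L_t$ of \eqref{langevin} satisfies
\[
\mathcal L_t\Gamma\le-\Gamma/(8\rho)+C'e^{R/(2\rho)}.
\]
The transition kernel over a period is Feller. By the Krylov--Bogolyubov theorem, every realization of $U$ thus has a periodic law $p$, with $\int\Gamma p(t,\cdot)=O(e^{R/(2\rho)})$ at all times. This gives an admissible cycle.

For the static potential $|x|$ the same drift inequality holds with $R=0$, and the transition densities are bounded below on compact sets. Harris' theorem \cite{HM} then provides a stationary law $\pi$ such that any initial law $\mu$ is, after time $t$, within $C'e^{-c't}\int\Gamma d\mu$ of $\pi$ in total variation. Applying this to the last part of the period gives
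\begin{equation}\label{reset}
\|p(0,\cdot)-\pi\|_{\rm TV}=O\big(e^{R/(2\rho)-c'N^{5/6}}\big)\to0,
\end{equation}
uniformly over the realizations.

Now start from $\pi$, drive with $\bar V$, and average over the centers. The Poisson process is invariant under translations and under $x\mapsto-x$. So the strokes, seen from their starting points, are independent and identically distributed, with symmetric displacements and Gaussian tails. By Kolmogorov's inequality, the path remains in $\{|x|<R\}$ up to time $NL$ with probability $1-o(1)$, and there $U=\bar V$. The mean work under $U$ is therefore $N\E W_1-o(N)$.

Choose a realization of the centers that delivers at least this mean work from $\pi$. By \eqref{reset}, starting from its periodic law instead changes the work by $o(N)$. Dividing by $t_f$ and letting $N\to\infty$ gives $P^*\ge\E W_1/L$. For bounded $m$, a static potential gives $P^*\ge0$. After enlarging $C$, \eqref{stroke} thus yields our second main result.

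\begin{proposition}\label{prop:example}
There is a constant $C$, depending only on $T_h/T_c$, such that whenever $m=\min\{n_h,n_c\}\ge2$,
\[
P^*\ge P_\infty\Big(1-C\Big(\frac{\log m}{m}\Big)^{2/5}\Big).
\]
In particular, the value of Problem \ref{problem} tends to $P_\infty$ if and only if both $n_h$ and $n_c$ tend to infinity.
\end{proposition}

The ``only if'' part is Proposition \ref{prop:gap}. By Proposition \ref{prop:eff}, the thermal efficiency of these cycles tends to $1-\sqrt{T_c/T_h}$.

\begin{remark}
By \eqref{shortfall}, the bound $P\le P_\infty$ needs only $\av{|\nabla U|^2}\le F^2$. Hence $P_\infty$ is also the limiting optimal power under this weaker, mean-square constraint. Our proof of Proposition \ref{prop:gap} does use the pointwise bound.
\end{remark}

\section{Concluding Remarks}

Under a bound on the force, $P_\infty$ is the best dimension-free limit on the power that a periodic potential can draw from two-temperature anisotropic fluctuations. No finite system reaches it. A large one comes close by renewing its traps instead of restoring them, which is cheap because a stroke is much longer than the time needed to select a trap.

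Several questions remain. The exact decay of the shortfall in \eqref{main} is undetermined. Our potentials couple all $2m$ working degrees of freedom, are selected at random and have a long period, and we do not know whether pair interactions or a prescribed period can do as well. Nor do we know whether the finite-dimensional gap persists when only the mean-square force is bounded.

\end{document}
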